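# A Short Proof of Consistency for the Bayesian Estimation of the Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Blasi and Walker (2013) showed that a two-stage Bayesian update is $L_1$-consistent for the ratio between the sampling density and its best approximation in a misspecified parametric family. Their setting is a compact interval, a Gaussian process prior with full support, and a family satisfying local regularity and testing conditions. We give a direct proof under a subset of their hypotheses. The parametric posterior is handled by a recursion over three blocks of data, and the nonparametric posterior by the geometric mean of two pointwise bounds on its density. No rate theorem, sieve or entropy estimate is used. The only results quoted in the proof are three classical facts about Gaussian measures.

**Keywords:** Bayesian nonparametrics, Correction function, Gaussian process, Misspecified model, Posterior consistency, Small ball probability

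## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from a density $f_0$ on a compact interval $I$, and let $\{f_\theta,\ \theta\in\Theta\subseteq\mathbb R^d\}$ be a family of densities on $I$ which need not contain $f_0$. Write $\theta_0$ for the minimizer of $-\int_I f_0\log f_\theta$. The lack of fit of the family is described by the correction function

$$C_0(x)=f_0(x)/f_{\theta_0}(x).$$

De Blasi and Walker (2013) model it by

$$C(x;\theta,W)=\frac{W(x)}{\int_I W(s)f_\theta(s)\,\mathrm ds},\tag{1}$$

where $W$ is a transformed Gaussian process. They learn $\theta$ from the parametric model alone, and then $W$ given $\theta$. Their main result, Theorem 2, is that this update accumulates in $L_1$-neighborhoods of $C_0$, under regularity, testing and prior support conditions.

Their proof rests on two substantial theorems. One is the $n^{-1/2}$ contraction rate for misspecified parametric posteriors of Kleijn and van der Vaart (2012). The other is the contraction theorem for Gaussian priors of van der Vaart and van Zanten (2008a), which goes through a sieve, an entropy bound, the construction of tests and a Kullback–Leibler lower bound on the marginal likelihood. The proof of the second theorem must also be adapted to the link function and inspected for an exponential bound.

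We know of no other proof of the result. One could replace the second theorem by the consistency criterion of Ghosal et al. (1999) or of Walker (2004), but a sieve or a cover would still have to be built, and the parametric part would remain. Bariletto and Walker (2026) avoid entropy conditions through sieves selected by the posterior, which they identify for Gaussian mixtures. Two-stage updates are now usually called cut posteriors. Their asymptotics are studied by Pompe et al. (2021) for parametric modules and by Tan et al. (2025) under exponential moment conditions on the loss.

In this paper both theorems are dispensed with. The closest precedent for our argument is Walker (2004), where consistency follows if the square roots of the prior masses of a cover are summable; see also Walker and Hjort (2001) for the use of the square root of the likelihood. We replace the sum by the integral of $b^{-1/2}$, where $b(z)$ is the prior mass of a small ball centered at $z$. For a Gaussian prior this integral is finite, by an estimate found in Dereich and Lifshits (2005), whose short derivation we include. The resulting bound on the conditional posterior is uniform over a fixed neighborhood of $\theta_0$. Hence only consistency is required for $\theta$, and we prove that directly from the testing condition.

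Section 2 defines the update. Section 3 contains the assumptions and the complete proof, and Section 4 concludes.

## 2 Posterior Updating

Let $\pi$ be a prior probability density on $\Theta$, and let $(\theta,x)\mapsto f_\theta(x)$ be measurable. Write $X_{1:n}=(X_1,\ldots,X_n)$. The first stage is the parametric posterior

$$\pi(\theta\mid X_{1:n})\propto\pi(\theta)\prod_{i=1}^n f_\theta(X_i).\tag{2}$$

For the second stage, $W=\Psi(Z)$, where $\Psi$ is a distribution function and $Z$ is a zero mean Gaussian element of $\mathcal C(I)$, the space of continuous functions with the sup norm. Let $\gamma$ be the law of $Z$, and abbreviate $C_{\theta,z}=C(\cdot\,;\theta,\Psi(z))$. Given $\theta$, the posterior of $Z$ has density

$$q_n(z\mid\theta)=\frac{\prod_{i=1}^n C_{\theta,z}(X_i)}{\int\prod_{i=1}^n C_{\theta,y}(X_i)\,\gamma(\mathrm dy)}\tag{3}$$

with respect to $\gamma$. The update to be studied is

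$$\Pi(\mathrm d\theta,\mathrm dz\mid X_{1:n})=q_n(z\mid\theta)\,\gamma(\mathrm dz)\,\pi(\theta\mid X_{1:n})\,\mathrm d\theta.\tag{4}$$

## 3 Asymptotics

Proposition 1 below deals with (2), Proposition 2 with (3), and Theorem 1 with (4). We write $\mathbb P$ and $\mathbb E$ for probability and expectation when the data come from $f_0$, and $\Phi$ for the standard normal distribution function. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $I$, while $\|\cdot\|$ and neighborhoods of $\theta_0$ refer to $\mathbb R^d$. The reproducing kernel Hilbert space of $Z$ is $\mathbb H$, with closed unit ball $\mathbb H_1$.

We make the following assumptions.

H1) $f_0$ is continuous on $I$, and each $f_\theta$ is continuous and positive on $I$;

H2) for some constant $c$, $\|\log(f_\theta/f_{\theta_0})\|_\infty\le c\|\theta-\theta_0\|$ in a neighborhood of $\theta_0$;

H3) with $Q_\theta$ the measure with density $f_0f_\theta/f_{\theta_0}$, for each $r>0$ there are tests $\phi_n:I^n\to[0,1]$ such that

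$$\mathbb E\,\phi_n\to0,\qquad\sup_{\|\theta-\theta_0\|>r}Q_\theta^n(1-\phi_n)\to0;$$

H4) $\pi$ is continuous and positive in a neighborhood of $\theta_0$;

H5) $\Psi>0$, $\log\Psi$ is Lipschitz with constant $m$, and $\mathbb H$ is dense in $\mathcal C(I)$.

All of these are among the hypotheses of Theorem 2 of De Blasi and Walker (2013), or follow at once from them. H1) is their A1) together with continuity of $f_0$. H2) and H3) are contained in their A3) and A6). H4) and H5) are their conditions on the priors, the Lipschitz property coming from their bound $\Psi'/\Psi<m$. We do not need their A2), A4) and A5), nor positivity of $f_0$.

We begin with the parametric stage.

**Proposition 1.** *Under H1)–H4), for every $r>0$, $\Pi\{\|\theta-\theta_0\|>r\mid X_{1:n}\}\to0$ in probability.*

*Proof.* Let $G=\{\theta\in\Theta:\|\theta-\theta_0\|>r\}$, which we may assume has positive prior mass. For a probability measure $\mu$ on $G$, put

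$$R_n(\mu)=\int_G\prod_{i=1}^n\frac{f_\theta(X_i)}{f_{\theta_0}(X_i)}\,\mu(\mathrm d\theta),\qquad u(k,t)=\sup_{n\ge k}\,\sup_\mu\,\mathbb P\{R_n(\mu)>\mathrm e^{-t}\}.$$

The variable $R_n(\mu)$ is positive, and it is almost surely finite because its mean is at most $\|C_0\|_\infty^n$. Taking expectations in

$$\mathbf 1\{R_n(\mu)>\mathrm e^{-1}\}\le\phi_n+\mathrm e\,(1-\phi_n)R_n(\mu)$$

gives the bound $\mathbb E\,\phi_n+\mathrm e\sup_{\theta\in G}Q^n_\theta(1-\phi_n)$. By H3), therefore, $u(k,1)$ decreases to $0$ as $k\to\infty$.

Next we show that, for $t>0$,

$$u(3k,2t)\le3u(k,1)+3u(k,t)^2.\tag{5}$$

Given $n\ge3k$, choose $0=n_0<n_1<n_2<n_3=n$ with gaps of at least $k$. Write $R_n(\mu)=Y_1Y_2Y_3$, where $Y_l=R_{n_l}(\mu)/R_{n_{l-1}}(\mu)$. Conditionally on the first $n_{l-1}$ observations, $Y_l$ is distributed as $R_{n_l-n_{l-1}}(\mu')$, where $\mu'$ is the posterior obtained from $\mu$ and those observations. Since $\mu'$ is again a probability measure on $G$,

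$$\mathbb P\{Y_l>\mathrm e^{-s}\mid X_{1:n_{l-1}}\}\le u(k,s)\quad\text{for every }s.$$

If $Y_1Y_2Y_3>\mathrm e^{-2t}$, then either some factor exceeds $1$ or at least two factors exceed $\mathrm e^{-t}$. These events have probabilities at most $3u(k,1)$ and $3u(k,t)^2$, which proves (5).

Fix $k$ with $u(k,1)\le1/36$ and let $a_j=u(3^jk,2^j)$. By (5),

$$a_{j+1}\le3u(3^jk,1)+3a_j^2.$$

Induction gives $a_j\le1/6$ for all $j$. Hence $a_{j+1}\le o(1)+a_j/2$, and so $a_j\to0$. If $3^jk\le n<3^{j+1}k$ and $n$ is large, then $\sqrt n\le2^j$, so that

$$\mathbb P\{R_n(\mu)>\mathrm e^{-\sqrt n}\}\le a_j\to0.\tag{6}$$

Finally, for large $n$, H2) gives $\prod_{i\le n}(f_\theta/f_{\theta_0})(X_i)\ge\mathrm e^{-c}$ on the ball $\|\theta-\theta_0\|\le1/n$. By H4), this ball has prior mass at least a positive constant times $n^{-d}$. With $\mu$ the prior conditioned on $G$, the posterior mass of $G$ is therefore at most a constant times $n^dR_n(\mu)$. This tends to $0$ in probability by (6). □

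We turn to the Gaussian prior. The following facts hold for any zero mean Gaussian measure $\gamma$ on a separable Banach space and any closed ball $B$ of positive radius centered at the origin; see van der Vaart and van Zanten (2008b, Section 5). First, $\gamma(B)>0$. Second, as a consequence of the Cameron–Martin formula,

$$\gamma(h+B)\ge\mathrm e^{-\|h\|_{\mathbb H}^2/2}\,\gamma(B),\qquad h\in\mathbb H.\tag{7}$$

Third, by the inequality of Borell (1975),

$$\gamma(B+t\mathbb H_1)\ge\Phi\big(\Phi^{-1}(\gamma(B))+t\big),\qquad t\ge0.\tag{8}$$

The way (7) and (8) are combined below follows the proof of Lemma 4.1 in Dereich and Lifshits (2005).

**Lemma 1.** *Suppose $\mathbb H$ is dense in $\mathcal C(I)$. Fix $\rho>0$ and let $b(z)=\gamma\{y:\|y-z\|_\infty\le\rho\}$. Then $b$ is positive on $\mathcal C(I)$ and $\int b^{-1/2}\,\mathrm d\gamma<\infty$.*

*Proof.* Let $B$ have radius $\rho/2$, and put $\alpha=\Phi^{-1}(\gamma(B))>-\infty$. By density, the sets $S_j=B+j\mathbb H_1$, $j=0,1,\ldots$, increase to $\mathcal C(I)$. If $z\in S_j$, the ball of radius $\rho$ around $z$ contains $h+B$ for some $h\in j\mathbb H_1$. Thus $b(z)\ge\mathrm e^{-j^2/2}\gamma(B)>0$ by (7). Integrating over $S_0$ and the sets $S_{j+1}\setminus S_j$, and using (8), we get

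$$\int b^{-1/2}\,\mathrm d\gamma\le\gamma(B)^{-1/2}\Big[1+\sum_{j\ge0}\mathrm e^{(j+1)^2/4}\{1-\Phi(\alpha+j)\}\Big].$$

The series converges because $1-\Phi(x)\le\mathrm e^{-x^2/2}$ for $x\ge0$. □

The next result controls the second stage for all $\theta$ near $\theta_0$ at once.

**Proposition 2.** *Assume H1), H2) and H5), and let $\epsilon>0$. There exist $r>0$ and nonnegative statistics $T_n$, with $\mathbb E\,T_n\to0$ exponentially fast, such that almost surely*

$$\Pi\{\|C_{\theta,Z}-C_0\|_1>\epsilon\mid\theta,X_{1:n}\}\le T_n\quad\text{for all }\theta\text{ with }\|\theta-\theta_0\|\le r.$$

*Proof.* Let $\tau=(\epsilon/2)\min_If_{\theta_0}$, and choose $\delta>0$ with $\mathrm e^\delta-1\le\tau$ and $4\delta<\tau^2/8$. By H2), there is $r>0$ such that $\|\log(f_\theta/f_{\theta_0})\|_\infty\le\delta$ whenever $\|\theta-\theta_0\|\le r$. Only such $\theta$ are considered below. Let $b$ be as in Lemma 1, with $\rho=\delta/(2m)$.

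Replacing $\theta$ by $\theta_0$ in (1) changes only the denominator, by a factor between $\mathrm e^{-\delta}$ and $\mathrm e^{\delta}$. Moving $z$ by at most $\rho$ changes numerator and denominator by factors between $\mathrm e^{-\delta/2}$ and $\mathrm e^{\delta/2}$. Hence

$$\Big\|\log\frac{C_{\theta,z}}{C_{\theta_0,z}}\Big\|_\infty\le\delta,\qquad\text{and}\qquad\Big\|\log\frac{C_{\theta_0,y}}{C_{\theta_0,z}}\Big\|_\infty\le\delta\ \text{ if }\|y-z\|_\infty\le\rho.\tag{9}$$

Let $p_z=f_{\theta_0}C_{\theta_0,z}$, which is a probability density, and put

$$L_n(z)=\prod_{i=1}^n\frac{C_{\theta_0,z}(X_i)}{C_0(X_i)}=\prod_{i=1}^n\frac{p_z(X_i)}{f_0(X_i)}.$$

This is well defined on the almost sure event that all $f_0(X_i)>0$. Apply the first bound in (9) to (3). Then restrict the integral in the denominator to the ball of radius $\rho$ around an arbitrary point $y$ and apply the second bound. This gives

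$$q_n(z\mid\theta)\le\mathrm e^{2n\delta}\frac{L_n(z)}{\int L_n\,\mathrm d\gamma}\le\mathrm e^{3n\delta}\frac{L_n(z)}{L_n(y)\,b(y)}\qquad\text{for all }y,z\in\mathcal C(I).\tag{10}$$

We need one fixed point $z_0$ at which $L_n$ is not too small. Take $M>\|C_0\|_\infty+\delta$. The function $\tilde\Psi=(1-\delta/M)\Psi+(\delta/M)\Phi$ is a homeomorphism of $\mathbb R$ onto $(0,1)$ and differs from $\Psi$ by at most $\delta/M$. So $z_0=\tilde\Psi^{-1}((C_0+\delta)/M)$ is continuous and satisfies

$$C_0\le M\Psi(z_0)\le C_0+2\delta.$$

Since $\int_IC_0f_{\theta_0}=1$, it follows that $C_{\theta_0,z_0}\ge C_0/(1+2\delta)$, and hence $L_n(z_0)\ge\mathrm e^{-2n\delta}$.

Now use (10) with $y=z$ and with $y=z_0$. The two bounds obtained are $\mathrm e^{3n\delta}/b(z)$ and $\mathrm e^{5n\delta}L_n(z)/b(z_0)$, and their geometric mean gives

$$q_n(z\mid\theta)\le\mathrm e^{4n\delta}\sqrt{\frac{L_n(z)}{b(z)\,b(z_0)}}.\tag{11}$$

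It remains to integrate (11). If $\|C_{\theta,z}-C_0\|_1>\epsilon$, then by (9)

$$\|p_z-f_0\|_1\ge\int_I|C_{\theta,z}-C_0|f_{\theta_0}-\int_I|C_{\theta,z}-C_{\theta_0,z}|f_{\theta_0}>2\tau-(\mathrm e^\delta-1)\ge\tau.$$

We may therefore take $T_n$ to be the $\gamma$-integral of the right side of (11) over the set $A=\{z:\|p_z-f_0\|_1>\tau\}$. Neither the integrand nor the set depends on $\theta$. By the Cauchy–Schwarz inequality,

$$\|p_z-f_0\|_1^2\le\int_I(\sqrt{p_z}-\sqrt{f_0})^2\int_I(\sqrt{p_z}+\sqrt{f_0})^2=4-4\Big(\int_I\sqrt{p_zf_0}\Big)^2.$$

So, for $z\in A$,

$$\mathbb E\sqrt{L_n(z)}=\Big(\int_I\sqrt{p_zf_0}\Big)^n\le(1-\tau^2/4)^{n/2}\le\mathrm e^{-n\tau^2/8}.$$

Tonelli's theorem now yields

$$\mathbb E\,T_n\le\mathrm e^{-n(\tau^2/8-4\delta)}\,b(z_0)^{-1/2}\int b^{-1/2}\,\mathrm d\gamma,$$

which vanishes exponentially fast by Lemma 1 and the choice of $\delta$. □

**Remark 1.** If $\{A_j\}$ is a countable measurable partition of $\mathcal C(I)$ into sets of diameter at most $\rho$, then $b\ge\gamma(A_j)$ on $A_j$, so $\int b^{-1/2}\,\mathrm d\gamma\le\sum_j\gamma(A_j)^{1/2}$. In this sense (11) is a pointwise form of the argument of Walker (2004), in which no partition has to be found. The elementary comparisons (9) correspond to (18) and (14) in De Blasi and Walker (2013). Adding $\delta$ to accommodate zeros of $f_0$ is a device of Tokdar and Ghosh (2007), also used in Remark 2 of De Blasi and Walker (2013).

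**Remark 2.** The measures $Q_\theta$ can have mass greater than one, so the usual way of making tests exponentially powerful, by blocking and Hoeffding's inequality, does not apply to them as it stands. The recursion (5) involves only probabilities under $f_0$. It combines the predictive factorization of an integrated likelihood, as in Walker (2004), with the two-out-of-three error reduction familiar from von Neumann (1956).

The main result follows by adding the two bounds.

**Theorem 1.** *Assume H1)–H5), as is the case under the hypotheses of Theorem 2 of De Blasi and Walker (2013). Then, for every $\epsilon>0$, the update (4) satisfies*

$$\Pi\Big\{\int_I|C(x;\theta,W)-C_0(x)|\,\mathrm dx>\epsilon\ \Big|\ X_1,\ldots,X_n\Big\}\to0$$

*in probability as $n\to\infty$.*

*Proof.* Take $r$ and $T_n$ from Proposition 2. By (4), the posterior probability in the statement is at most

$$\Pi\{\|\theta-\theta_0\|>r\mid X_{1:n}\}+T_n.$$

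The first term tends to $0$ in probability by Proposition 1, and the second by Markov's inequality. □

## 4 Conclusions

The consistency theorem of De Blasi and Walker (2013) follows from two inequalities, the recursion (5) and the density bound (11). The first takes the place of the parametric rate theorem and needs no expansion of the likelihood. It does not recover the $n^{-1/2}$ rate for $\theta$, which the consistency theorem does not assert. The second takes the place of the sieve, the entropy bound, the nonparametric tests and the Kullback–Leibler bound on the marginal likelihood. The Gaussian facts we quote are already ingredients of the theorem of van der Vaart and van Zanten (2008a), so no new machinery is introduced in exchange. The proof also covers continuous densities $f_0$ with zeros, and it applies to any prior on $\mathcal C(I)$ for which the conclusion of Lemma 1 holds for every $\rho>0$.
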